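# Selection Bias in Bayesian Networks: An Exact Price Based on Network Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping only the records in which a condition-set $C$ takes one value $c$ can create dependence among the other variables of a discrete Bayesian network. We ask how improbable $c$ must be for a given amount of dependence to appear, and we prove two theorems.

The first concerns two sets of nodes. Fix a DAG, an integer $f$, and integer bounds on the entropies of the individual nodes in the retained records. The largest probability of $c$ compatible with $f$ bits of mutual information is exactly $2^{-T}$. Here $T$ is the minimum cost of a flow of value $f$ along open walks, when the bounds are capacities and each passage through a collider costs one.

The second concerns any number of ancestors of $C$, with no bound on the numbers of values. The infimum of $\log(1/P(c))$ per bit of information common to all of them is one less than the optimum of the cut relaxation of a Steiner tree problem. Both quantities can be computed in polynomial time.

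## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional table per node. [Cheng *et al.*, 1998] picture the network as a system of pipelines and valves, and their learning algorithms use conditional mutual information to measure the volume of flow between nodes. In this picture a collider is a closed valve, which opens when it or one of its descendants is instantiated.

Conditional mutual information is an average over the values $c$ of the condition-set. Each term comes from one *stratum* of the database, the records with $C=c$. Often a single stratum is all that is available, as with a table of admitted patients. The flow in it can be very large: a binary collider that reports whether its two parents are equal can make them share arbitrarily many bits. But that stratum is rare. This suggests a question: **how rare must a stratum be in order to carry a given volume of information?**

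The earlier work reviewed in Section 5 leaves three gaps.

- *Rarity is not used.* The entropy bounds for a stratum in [Finkelstein *et al.*, 2021] do not involve $P(c)$.
- *Bottlenecks are restricted.* Those bounds require the bottleneck either to complete a cut-set or to have no descendant in $C$.
- *Exact answers cover small structures.* The formulas for collider bias in [Nguyen *et al.*, 2019] treat particular graphs with binary variables.

We give two answers. Theorem A treats two sets of nodes in an arbitrary DAG. Their mutual information in any stratum can be routed as a flow in which the node entropies are capacities and the total passage through colliders is at most $\log(1/P(c))$. Conversely, every integral flow is realized by a network. Theorem B treats information common to many ancestors of $C$, when the numbers of values are unrestricted. Its bound is the value of a linear program and is attained asymptotically.

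Section 2 fixes the terminology. Sections 3 and 4 present the two theorems, each with its construction, proofs and complexity. Section 5 reviews related work and the origin of our tools, and Section 6 concludes.

## 2 Measuring Information Flow in a Stratum

### 2.1 Basic Concepts

Let $G=(V,E)$ be a DAG, and let $pa(v)$ be the set of parents of $v$. Let $X,Y,C$ be disjoint sets of nodes. We write $W$ for the set consisting of $C$ and all its ancestors.

**Definition 2.1.** A **walk** is a sequence of nodes that starts in $X$ and ends in $Y$, in which consecutive nodes are adjacent. Nodes may repeat. Each occurrence of a node, including the first and the last of the walk, is a **visit**. A visit to $v$ is

- a **collider** if the previous and the next node are both parents of $v$;
- a **descent** if only the previous node is a parent of $v$;
- an **ascent** if only the next node is a parent of $v$;
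- a **fork** otherwise.

**Definition 2.2.** A walk is **open** if all its colliders are in $W$ and none of its other visits is in $C$. This is the usual d-connection condition, applied to walks.

**Definition 2.3.** A **flow** gives non-negative weights to finitely many open walks. Every visit inherits the weight of its walk. The **value** of the flow is the total weight of the walks, and its **cost** is the total weight of the collider visits.

**Definition 2.4.** Let $h=(h_v)$ be non-negative **budgets**, with $h_v=0$ for $v\in C$. A flow **fits** $h$ if, at each node $v$, the ascents and forks have total weight at most $h_v$, and so do the descents and forks. We write $T(f,h)$ for the least cost of a flow of value $f$ that fits $h$. It is $\infty$ if there is no such flow.

Thus a valve can carry $h_v$ upward and $h_v$ downward at the same time. A collider visit uses none of this budget, but it has to be paid for.

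### 2.2 The Price of a Stratum

**Definition 2.5.** Let $P$ be a Bayesian network with structure $G$, and let $c$ be a value of $C$ with $P(c)>0$. The distribution $Q=P(\cdot\mid C=c)$ is a **stratum** of $G$. Its **price** is $t=\log(1/P(c))$.

**Assumptions.**

1. Every variable has finitely many values. Faithfulness and positivity are not required.
2. Logarithms are to base 2. *All entropies $H$ and mutual informations $I$ are computed under $Q$.*
3. A node ordering is fixed in which parents precede children and $W$ comes first.

We will use two properties of $Q$. Its marginal on $W$ is a product of one factor for each $v\in W$, depending only on $v$ and $pa(v)$. Also, each $v\notin W$ is still independent of the earlier nodes given $pa(v)$.

**Lemma 2.1** *The quantity $\Delta=\sum_{v\in W}H(v\mid pa(v))-H(W)$ satisfies $0\le\Delta\le t$.*

**Proof:** The first inequality follows from the chain rule. The marginals on $W$ satisfy $Q=2^tP$ on the support of $Q$. Hence
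$$t=E_Q\log\frac{Q(W)}{P(W)}=-H(W)+\sum_{v\in W}E_Q\log\frac1{P(v\mid pa(v))}.$$
By Gibbs' inequality, each term of the sum is at least $H(v\mid pa(v))$. Q.E.D.

## 3 The Price of Dependence Between Two Sets of Nodes

**Theorem A.** *Fix $G,X,Y,C$.*

*(i) Every stratum has a flow of value $I(X;Y)$ that fits the budgets $h_v=H(v)$ and costs at most $t$.*

*(ii) Let $f$ and the budgets $h_v$ be non-negative integers with $T(f,h)<\infty$. Some network with structure $G$, and with at most $2^{h_v}+1$ values at each node $v$, has a stratum with $I(X;Y)=f$, with $H(v)\le h_v$ for all $v$, and with $t=T(f,h)$.*

*Consequently, for integers $f$ and $h_v$,*
$$\max\{P(c):\ I(X;Y)\ge f,\ H(v)\le h_v\text{ for all }v\}=2^{-T(f,h)},$$
*and no such stratum exists when $T(f,h)=\infty$.*

For an example, take $X=\{x\}$, $Y=\{y\}$ and $C=\{s_1,s_2\}$, and let $G$ consist of the arcs in these four open walks.

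| Walk | Colliders |
|---|---|
| $x\leftarrow d\leftarrow r_0\to e\to y$ | 0 |
| $x\leftarrow d\leftarrow r_1\to s_1\leftarrow y$ | 1 |
| $x\to s_2\leftarrow r_2\to e\to y$ | 1 |
| $x\to s_2\leftarrow r_2\to e\leftarrow r_0\to d\leftarrow r_1\to s_1\leftarrow y$ | 4 |

Consider any open walk. Let $k$ count its colliders, and let $\ell$ count its ascents and forks at $d$ together with its descents and forks at $e$. Its first and last steps show that $k+\ell\ge2$. If $\ell=0$, it must have colliders at $s_2,e,d,s_1$. Hence $k+3\ell\ge4$ always holds. By part (i), every stratum satisfies
$$2I(x;y)\le t+H(d)+H(e),\qquad 4I(x;y)\le t+3H(d)+3H(e).$$

Now let $h_d=h_e=1$, and let the other budgets outside $C$ be at least $f$. Then $T(f,h)=\max(0,\,2f-2,\,4f-6)$. One bit travels free along the first walk. To carry two bits we must abandon that walk for the second and third, and at most a quarter of the records survive. Every further bit takes the fourth walk and divides the survivors by sixteen.

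### 3.1 Finding the Cheapest Flow

We turn $T(f,h)$ into an ordinary minimum-cost flow problem. The *auxiliary network* has a source $\sigma$, a sink $\omega$, and four vertices $v^1,v^2,v^3,v^4$ for each node $v$.

| Arcs | Capacity | Cost |
|---|---|---|
| $v^1\to v^2$ and $v^3\to v^4$ | $h_v$ | 0 |
| $v^2\to v^3$ | $\infty$ | 0 |
| $v^3\to v^2$, for $v\in W$ | $\infty$ | 1 |
| $v^2\to u^1$ and $u^4\to v^3$, for each arc $u\to v$ of $G$ | $\infty$ | 0 |
| $\sigma\to x^1$ for $x\in X$, and $y^4\to\omega$ for $y\in Y$ | $\infty$ | 0 |

An ascent corresponds to $v^1v^2$, a descent to $v^3v^4$, a fork to $v^1v^2v^3v^4$, and a collider to $v^3v^2$. A flow that fits $h$ therefore gives an auxiliary flow of the same value and cost.

Conversely, decompose an auxiliary flow into simple paths and cycles, and discard the cycles. Each path spells out an open walk, since $h_v=0$ on $C$. So the two problems have the same optimum. When $f$ and $h$ are integral, some optimal flow consists of $f$ walks of weight one. For the standard facts about flows used here and below, see [Ahuja *et al.*, 1993].

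### 3.2 The Three Phases of Construction A

The input is a list of $f$ open walks that fits integer budgets $h$ and has $T$ collider visits in all. The output is a Bayesian network.

**Phase I: (Wiring)**

1. Cut each walk at its colliders. Apart from the colliders at its ends, each piece consists of some ascents, one fork, and some descents. There are $n=f+T$ pieces.
2. At each node, create one *source wire* for each fork and one *test wire* for each collider.
3. At each node, create as many *transit wires* as the larger of its numbers of ascents and descents. Assign the ascents to distinct transit wires, and do the same for the descents.

From the fork of a piece, read backward to obtain its *left branch* and forward to obtain its *right branch*. Both follow arcs of $G$ from parent to child. The $n$ left branches are disjoint sequences of wires. They end in the $T$ test wires and in $f$ other wires located in $X$. The same holds for the right branches, with $Y$ in place of $X$.

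**Phase II: (Coding)**

4. Give the source wires independent fair bits $\xi_1,\dots,\xi_n$. Every other wire will carry a linear form in these bits over $GF(2)$. The *left frontier* consists of the latest form assigned on each left branch, and the *right frontier* is defined likewise.
5. Process the other wires in the node ordering. A wire on only one branch copies its predecessor. A wire on a left and a right branch has predecessors carrying forms $\lambda$ and $\rho$. It receives one of $\lambda,\rho,\lambda+\rho$, chosen so that both frontiers remain bases.

**Phase III: (Selecting)**

6. A node takes a special value $\bot$ if one of its parents equals $\bot$ or one of its test wires equals 1. Otherwise its value is the string of bits on its source and transit wires.
7. Let $c$ assign the empty string to every node of $C$.

### 3.3 Correctness Proofs

The main step is the following inequality. It combines $k$ nested cuts and charges the price only once.

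**Lemma 3.1** *Let $k\ge1$. Suppose each node $v$ has integers $\alpha_v\le a_v$ and $b_v\le\beta_v$ in $\{0,\dots,k\}$ such that*

1. *$b_v\le a_v$ for all $v$, and $a_v\le b_v+1$ for $v\in W$;*
2. *$\alpha_u\le a_v$ and $b_v\le\beta_u$ for every arc $u\to v$;*
3. *$\alpha_x=0$ for $x\in X$, and $\beta_y=k$ for $y\in Y$.*

*Put $n_v=(a_v-\alpha_v)+(\beta_v-b_v)$. Then every stratum satisfies*
$$k\,I(X;Y)\le\Delta+\sum_{v\in V}n_vH(v).$$

**Proof:** For $0\le j\le k$, define
$$A_j=\{v:\alpha_v\le j\},\qquad B_j=\{v:\beta_v\ge j\},\qquad S_j=A_j\cap B_j\cap W.$$
By condition 2, if $a_v\le j$ then $A_j$ contains $v$ and its parents. If $b_v\ge j$ then $B_j$ contains $v$ and its parents.

*Step 1: the nodes outside $W$.* Fix $j\ge1$. By condition 3, $I(X;Y)\le I(A_{j-1};B_j)$. Start from $A=A_{j-1}\cap W$ and $B=B_j\cap W$, and insert the remaining members of $A_{j-1}$ and $B_j$ in the node ordering. Inserting $v$ on one side raises $I(A;B)$ by at most $H(v)$.

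If $a_v<j$, insert $v$ into $A$ first. This adds $I(v;B\mid A)=0$, because $A$ contains $pa(v)$ and both sets contain only earlier nodes. Similarly, if $b_v\ge j$, insert $v$ into $B$ first, at no charge. These two cases exclude each other, since $b_v\le a_v$.

So $v$ is charged once if $\alpha_v<j\le a_v$, and once if $b_v<j\le\beta_v$. Summing over $j$ gives
$$k\,I(X;Y)\le\sum_{j=1}^kI(A_{j-1}\cap W;\,B_j\cap W)+\sum_{v\notin W}n_vH(v).\tag{3.1}$$

*Step 2: the sets $S_j$ separate.* By condition 1, each $v\in W$ has $a_v\le j$ or $b_v\ge j$. Each factor of the marginal of $Q$ on $W$ therefore depends only on $A_j\cap W$ or only on $B_j\cap W$. So these two sets are independent given their intersection $S_j$.

Since $B_j\subseteq B_{j-1}$ and $S_{j-1}\subseteq A_j$, two applications of the data processing inequality give
$$I(A_{j-1}\cap W;\,B_j\cap W)\le I(S_{j-1};\,B_j\cap W)\le I(S_{j-1};S_j).$$
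The last term is at most $I(S_0\cup\dots\cup S_{j-1};S_j)$, and these quantities telescope. With $S=\bigcup_jS_j$, we obtain
$$\sum_{j=1}^kI(A_{j-1}\cap W;\,B_j\cap W)\le\sum_{j=0}^kH(S_j)-H(S).\tag{3.2}$$

*Step 3: counting.* Let $O=\{v\in W:a_v=b_v\}$. If $v\in O$ and $j=a_v$, then $S_j$ contains $v$ and its parents. Expand each $H(S_j)$ by the chain rule in the node ordering. Bound the term of $v$ by $H(v\mid pa(v))$ if $v\in O$ and $j=a_v$, and by $H(v)$ otherwise.

A node $v\in W$ lies in exactly $\beta_v-\alpha_v+1$ of the sets $S_j$. This number is $n_v+1$ if $v\in O$. It is $n_v$ if $v\notin O$, because then $a_v=b_v+1$. Hence
$$\sum_{j=0}^kH(S_j)\le\sum_{v\in O}H(v\mid pa(v))+\sum_{v\in W}n_vH(v).$$
Since $O\subseteq S$, the chain rule also gives
$$H(W)\le H(S)+\sum_{v\in W\setminus O}H(v\mid pa(v)).$$
The right side of (3.2) is therefore at most $\Delta+\sum_{v\in W}n_vH(v)$. Substituting this into (3.1) proves the lemma. Q.E.D.

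**Proposition 3.1** *Every stratum has a flow of value $I(X;Y)$ that fits $h_v=H(v)$ and costs at most $\Delta$.*

**Proof:** Write $I=I(X;Y)$. Let $\pi$ be an integer labeling of the auxiliary network with $\pi(\sigma)=0$. The *rise* of an arc is the label of its head minus the label of its tail. Call $\pi$ *admissible* if the rise of every arc of infinite capacity is at most its cost. Put
$$w(\pi)=\sum_vh_v\left[(\pi(v^2)-\pi(v^1))^++(\pi(v^4)-\pi(v^3))^+\right].$$
We claim that every admissible $\pi$ with $k=\pi(\omega)\ge1$ satisfies
$$kI\le\Delta+w(\pi).\tag{3.3}$$
Truncating the labels to $[0,k]$ preserves admissibility and does not increase $w$. After truncation, set
$$a_v=\pi(v^2),\quad b_v=\pi(v^3),\quad \alpha_v=\min(\pi(v^1),a_v),\quad \beta_v=\max(\pi(v^4),b_v).$$
Admissibility gives the three conditions of Lemma 3.1, and $\sum_vn_vH(v)=w(\pi)$. This proves (3.3).

Take a minimum cut, whose capacity $F$ is finite. Label its source side 0 and its sink side $k$. This labeling is admissible, so $kI\le\Delta+kF$ for every $k\ge1$. Thus $I\le F$, and a flow of value $I$ exists.

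Take a cheapest such flow $\varphi$. Its residual network has no negative cycle, so shortest-path distances give an integer labeling $\pi$, normalized to $\pi(\sigma)=0$, with two properties. Every unsaturated arc has rise at most its cost, and every arc carrying flow has rise at least its cost. In particular, $\pi$ is admissible. Summing flow times rise over all arcs gives
$$\pi(\omega)\,I=\operatorname{cost}(\varphi)+w(\pi).$$
If $\pi(\omega)\le0$, the cost is zero. Otherwise (3.3) shows that the cost is at most $\Delta$. Q.E.D.

**Proposition 3.2** *Construction A produces a network with structure $G$ and at most $2^{h_v}+1$ values at $v$. Its stratum has $P(c)=2^{-T}$, $I(X;Y)=f$ and $H(v)\le h_v$.*

**Proof:** Both frontiers start as the basis $\xi_1,\dots,\xi_n$. In step 5, let $L$ be the hyperplane spanned by the other $n-1$ forms of the left frontier, and define $R$ likewise. Then $\lambda\notin L$ and $\rho\notin R$. If $\lambda\notin R$, choose $\lambda$. If $\rho\notin L$, choose $\rho$. In the remaining case, $\lambda+\rho$ lies in neither hyperplane. So step 5 always succeeds.

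A test wire is never the predecessor of another wire. Hence each node is a function of its parents and its own source bits, and the network has structure $G$. Because the walks fit $h$, node $v$ has at most $h_v$ source and transit wires.

If all test forms vanish, no node equals $\bot$. If a test form at $v$ equals 1, then $v$ and all its descendants equal $\bot$. These include a node of $C$, because $v\in W$. Thus $C=c$ exactly when the $T$ test forms vanish. These forms belong to a basis, so $P(c)=2^{-T}$.

Under $Q$, the value $\bot$ never occurs, so $H(v)\le h_v$. The vector $\xi$ is uniform on a subspace of dimension $f$. The final left frontier consists of the test forms and $f$ bits stored in $X$, so $X$ determines $\xi$. Likewise $Y$ determines $\xi$. Both are functions of $\xi$, and therefore $I(X;Y)=f$. Q.E.D.

Proposition 3.1 and Lemma 2.1 prove part (i) of Theorem A. Proposition 3.2, applied to an optimal integral flow, proves part (ii). The formula for the maximum follows, since a flow of value at least $f$ can be scaled down to value $f$.

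### 3.4 Complexity Analysis

The auxiliary network has $4|V|+2$ vertices and $O(|V|+|E|)$ arcs. One minimum-cost flow computation gives $T(f,h)$ in polynomial time.

### 3.5 Discussion

**Hidden Variables and Faithfulness**

If a node is unobserved but has at most $r$ values, we may use the budget $\log r$ for it. The dependence observed between $X$ and $Y$ then bounds the fraction of the population that the table can represent.

The extremal networks use deterministic tables. However, faithful parameters are dense [Meek, 1995], and all our quantities are continuous where $P(c)>0$. Positive faithful networks therefore come arbitrarily close to the same values.

**The Price Cannot Be Assigned to Colliders in Advance**

One might hope to divide $t$ among the colliders once, and then treat the shares as capacities for every pair $X,Y$. This would reduce Theorem A to a statement about maximum flows. It fails by an unbounded factor.

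**Proposition 3.3** *For every $n\ge3$ and $\epsilon>0$, some network with $n$ roots has a stratum of price $t>0$ with the following property. Suppose that, for all $X,Y$, some flow of value $I(X;Y)$ has collider weight at most $\delta_v$ at each node $v$. Then $\sum_v\delta_v\ge(n/2-\epsilon)\,t$.*

**Proof:** By [Gowers and Janzer, 2021], for fixed $n$ and $M\to\infty$ there are graphs on $M$ vertices with $M^{n-1-o(1)}$ cliques of size $n$, in which each clique of size $n-1$ lies in at most one clique of size $n$.

Let the roots $z_1,\dots,z_n$ be independent uniform vertices of such a graph. Each pair $z_i,z_j$ has a child in $C$ that reports whether they are adjacent. Select the records in which all pairs are adjacent. Then $0<t\le(1+o(1))\log M$.

Under $Q$, any $n-1$ roots determine the last one. By symmetry,
$$I(z_i;\text{the other roots})=H(z_i)\ge\frac{H(z_1,\dots,z_n)}{n-1}\ge(1-o(1))\log M.$$
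Every open walk from $z_i$ begins with a step to a collider at a child of $z_i$. So the shares of these children total at least $(1-o(1))\log M$. Summing over $i$ counts each child twice, which gives the claim for large $M$. Q.E.D.

## 4 The Price of Information Common to Many Nodes

We now fix *terminals* $x_1,\dots,x_m\in W\setminus C$, where $m\ge2$. There are no budgets in this section.

**Definition 4.1.** The **common information** $J$ of the terminals is the largest entropy of a variable $K$ that is, with probability one under $Q$, a function of each terminal separately [Gács and Körner, 1973].

**Definition 4.2.** Let $G^-$ be $G$ without the arcs that leave $C$. An **origin** is a node of $W\setminus C$ that has no parent in $G^-$. Let $R(v)$ be the set of origins with a directed path to $v$ in $G^-$, possibly of length zero. The undirected graph $\Gamma$ joins two origins when both lie in $R(v)$ for some $v\in C$.

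Every node of $W$ has a directed path to $C$ in $G^-$. Hence each origin, and each set $R(x_i)$, lies inside $R(v)$ for some $v\in C$.

**Definition 4.3.** A set $S$ of origins is a **separator** if, for some $i\ne j$, it meets every path of $\Gamma$ from $R(x_i)$ to $R(x_j)$, including paths with one vertex. Put
$$\tau=\min\Big\{\sum_ry_r\ :\ y\ge0,\ \ \sum_{r\in S}y_r\ge1\text{ for every separator }S\Big\}.\tag{4.1}$$
If the empty set is a separator, then $\tau=\infty$.

This is the cut relaxation of a Steiner tree problem: find the smallest connected set of origins that meets every $R(x_i)$.

**Theorem B.** *If $\tau=\infty$, every stratum has $J=0$. Otherwise every stratum satisfies $t\ge(\tau-1)J$, and there is a sequence of networks with structure $G$ whose strata have $J\to\infty$ and $t/J\to\tau-1$.*

For example, take three terminals. Give each pair of them its own common parent, and give each terminal its own child in $C$. Any two terminals can share information at no price. For all three, the separators are the sets of at least two origins, so $\tau=3/2$. Testing two origins for equality has price 1 per common bit, but the optimal price is $1/2$.

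### 4.1 The Three Phases of Construction B

We use two published results.

*Reduction lemma* [Hind and Oellermann, 1996; in this form, Chekuri and Korula, 2014]. In a graph with a set of terminals, call paths *element-disjoint* if they share no edge and no non-terminal. For any edge between two non-terminals, either deleting it or contracting it preserves the maximum number of element-disjoint paths between every pair of terminals.

*Orthogonal representations* [Lovász *et al.*, 1989]. Let a graph on $s$ vertices be $f$-connected, with $1\le f<s$. Its vertices can be given vectors in $\mathbb R^{s-f}$ so that any $s-f$ of the vectors are linearly independent and distinct non-adjacent vertices have orthogonal vectors.

The input is a rational optimal solution $y_r=n_r/f$ of (4.1), where $n_r$ and $f\ge1$ are integers, together with a large integer $M$. Constants in $O(\cdot)$ do not depend on $M$.

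**Phase I: (Grouping)**

1. Make $n_r$ copies of each origin $r$. Join two copies if their origins are equal or adjacent in $\Gamma$. Add a new terminal vertex for each $x_i$, joined to all copies of the origins in $R(x_i)$.
2. Apply the reduction lemma until no two non-terminals are adjacent, and discard isolated non-terminals. Each of the $s$ remaining non-terminals represents a connected set of copies, called a *block*. Let $E_i$ be the set of blocks adjacent to terminal $i$.

**Phase II: (Choosing the Tests)**

3. Put $d=s-f$. Give each block $e$ a vector $g_e\in\mathbb Z^d$, so that any $d$ of the vectors are independent, and two blocks in no common $E_i$ have orthogonal vectors.
4. For an assignment $z$ of a word $z_e\in\{1,\dots,M\}^M$ to each block, define the $d\times M$ matrix $\Phi(z)=\sum_eg_ez_e^{\top}$. Let $\Phi_0$ be its most frequent value.
5. Expand the sum of squared entries:
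$$\|\Phi(z)-\Phi_0\|^2=\sum_{e,e'}\langle g_e,g_{e'}\rangle\langle z_e,z_{e'}\rangle-2\sum_eg_e^{\top}\Phi_0z_e+\|\Phi_0\|^2.$$
Each non-zero term involves only blocks from a single $E_i$. Collect the terms as $F_1+\dots+F_m$, where $F_i$ depends only on the words of $E_i$.
6. Let $(\kappa_1,\dots,\kappa_m)$ be the most frequent value of $(F_1,\dots,F_m)$ among the assignments with $\Phi(z)=\Phi_0$.

**Phase III: (Selecting)**

7. Each origin draws an independent uniform word for each of its copies that lies in a block. Every other node $v\in W\setminus C$ lists the values of $R(v)$. Nodes outside $W$ are constant.
8. Test that adjacent copies in the same block have equal words. For each $i$, also test that $F_i=\kappa_i$, reading each block of $E_i$ from a copy whose origin is in $R(x_i)$.
9. Assign each test to a node $v\in C$ such that $R(v)$ contains the origins that the test reads. This node reports whether all its tests pass. Let $c$ be the report that all tests pass.

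### 4.2 Correctness Proofs

**Proposition 4.1** *If a stratum has $J>0$, then $\tau$ is finite and $t\ge(\tau-1)J$.*

**Proof:** In each table, fix the parents that lie in $C$ at their values in $c$. This gives a network on $G^-$ with the same $Q$ and the same $P(c)$. A node $v\in C$ with $R(v)=\emptyset$ is now isolated. Discarding it can only lower $t$, so we assume there is none.

Write each $v\in W$ as a function of its parents and an independent finite noise variable. Assign this noise variable to one origin in $R(v)$, and let $Z_r$ collect the noise variables assigned to $r$. Before selection the $Z_r$ are independent, and each $v$ is a function of $(Z_r)_{r\in R(v)}$.

After selection, the law of $Z$ is therefore a product of factors on cliques of $\Gamma$. The argument of Lemma 2.1 also gives
$$\sum_rH(Z_r)-H(Z)\le t.$$

Let $K$ attain $J$, and let $S$ be a separator for the pair $i,j$. By the factorization, $x_i$ and $x_j$ are independent given $Z_S$. Since $K$ is a function of each, $H(K\mid Z_S)=0$.

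Order the origins and put $\eta_r=I(Z_r;\,K,Z_{<r})$. Let $S_{<r}$ be the set of members of $S$ that precede $r$. Then
$$\sum_{r\in S}\eta_r\ge\sum_{r\in S}I(Z_r;K\mid Z_{S_{<r}})=I(Z_S;K)=J.$$
So $\eta/J$ is feasible in (4.1). On the other hand,
$$\sum_r\eta_r=\sum_rH(Z_r)-H(Z\mid K)=\sum_rH(Z_r)-H(Z)+J\le t+J.$$
Hence $\tau J\le t+J$. Q.E.D.

**Lemma 4.1** *Each $E_i$ contains at least $f$ blocks, and the vectors of step 3 exist.*

**Proof:** Suppose that, after step 1, a set $D$ of copies meets every path between two given terminals whose interior consists of copies. The origins all of whose copies are in $D$, including those with no copies, form a separator. Hence $|D|\ge f$. By Menger's theorem, any two terminals are joined by $f$ element-disjoint paths, and step 2 preserves this.

It follows that $|E_i|\ge f$, and that the terminals remain connected when fewer than $f$ blocks are deleted. If $s=f$, then $d=0$ and nothing more is needed.

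Otherwise, join two blocks when they lie in a common $E_i$. Every block lies in some $E_i$, so this graph remains connected when fewer than $f$ blocks are deleted. The theorem on orthogonal representations now gives real vectors with the required properties.

It remains to make them integral. Each block has at most $d-1$ non-neighbors, and their vectors are independent. Treat the blocks in turn. Approximate the vector of a block by a rational vector, and project it onto the orthogonal complement of the rational vectors already chosen for its non-neighbors. The results are rational and tend to the real vectors as the approximations improve. Linear independence is an open condition, so it is eventually retained. Finally, clear denominators. Q.E.D.

**Proposition 4.2** *Construction B produces a stratum with*
$$J\ge fM\log M-O(M),\qquad t\le(\tau-1)fM\log M+O(M).$$

**Proof:** Let $\mathcal A$ be the set of assignments $z$ with $F_i(z)=\kappa_i$ for all $i$. There are $M^{sM}$ assignments in total. The matrix $\Phi$ takes at most $(O(M))^{dM}$ values, and each $F_i$ is an integer of size $O(M^3)$. The choices in steps 4 and 6 therefore give
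$$\log|\mathcal A|\ge fM\log M-O(M).$$

We have $\sum_i\kappa_i=0$, so every $z\in\mathcal A$ satisfies $\Phi(z)=\Phi_0$. At most $d$ blocks lie outside $E_i$, and their vectors are independent. Thus, on $\mathcal A$, the words of $E_i$ determine all of $z$.

The tests pass exactly when each block carries a single word and the resulting assignment lies in $\mathcal A$. Under $Q$, this assignment is uniform on $\mathcal A$ and is a function of each terminal. Hence $J\ge\log|\mathcal A|$. At most $\tau f$ words were drawn, so $t\le\tau fM\log M-\log|\mathcal A|$. Q.E.D.

Letting $M\to\infty$ and using Proposition 4.1 proves Theorem B.

### 4.3 Complexity Analysis

By the max-flow min-cut theorem, $y$ is feasible in (4.1) exactly when, for each pair $i\neq j$ separately, $\Gamma$ carries a unit flow from $R(x_i)$ to $R(x_j)$ under the vertex capacities $y$. This is a linear program of polynomial size, so $\tau$ can be computed in polynomial time.

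### 4.4 Discussion

The obvious way to create common information is to test for equality along a tree of origins. Finding the best tree is the NP-hard Steiner problem, and even the best tree can be far from optimal.

For instance, let $\Gamma$ be a cycle of $mL$ origins in which every $L$-th origin is a terminal. A tree has price at least $(m-1)L$ per bit. Weight 1 on the terminals and $1/2$ elsewhere is feasible in (4.1), so the optimal price is below $m(L+1)/2$. For large $m$ and $L$ this is about half as much.

## 5 Related Work

### 5.1 Bounds on the Strength of Dependence

**The Pipeline Picture [Cheng *et al.*, 1998].** This work motivates our question. Its algorithm for unordered nodes assumes that opening more paths increases mutual information. [Chickering and Meek, 2006] show that this assumption conflicts with faithfulness outside a narrow class of structures. Our theorems need neither assumption.

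**Entropic Bottlenecks [Finkelstein *et al.*, 2021].** These are the closest earlier bounds for a single stratum that we know. If $C\cup D$ d-separates $X$ and $Y$, then $I(X;Y)\le H(D)$. If deleting $D$ leaves $X$ and $Y$ d-separated by $C$, and no node of $C$ descends from $D$, then $I(X;Y\mid D)\le H(D)$.

In the example of Section 3, the set $D=\{d,e\}$ fails only the condition on descendants. The dependence is then unbounded, and Theorem A gives its exact rate of growth with the price. Their bounds use the joint entropy of $D$. Ours uses single-node entropies and $P(c)$, and it is optimal for integer values of these entropy budgets and of $f$.

**Trek Separation [Sullivant *et al.*, 2010].** The generic rank of a Gaussian cross-covariance matrix equals a minimum cut in a doubled graph. Our auxiliary network is that graph with priced arcs added for colliders. Its moves are close to those of Bayes-Ball [Shachter, 1998]. When $C$ is empty, the priced arcs disappear.

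**Other Quantitative Results.** [Kenig, 2021] bounds the conditional mutual information of d-separated sets by the total violation of the Markov conditions, a quantity of the same form as $\Delta$. [Greenland, 2003] and [Nguyen *et al.*, 2019] quantify collider bias in particular structures. [Chaudhuri and Richardson, 2003] compare condition-sets in singly connected Gaussian networks.

### 5.2 Origin of the Tools

Lemma 2.1 is a standard relative entropy argument, familiar from [Raz, 1998]. Phase II of Construction A is the two-receiver case of the multicast coding algorithm of [Jaggi *et al.*, 2005].

Phase II of Construction B adapts the method of [Vrana and Christandl, 2017], who use orthogonal representations and a sum of local quadratic terms to distill multiparty entanglement. Fixing the values of quadratic forms by counting goes back to [Behrend, 1946]. [Alon *et al.*, 2017] use related constructions, and a lower bound from cuts, for testing equality in communication graphs.

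The contributions of the present paper are the layered inequality of Lemma 3.1, the lower bound of Proposition 4.1, and the reductions showing that these bounds are tight on every DAG.

## 6 Conclusions and Future Work

### 6.1 Concluding Remarks

Within a stratum, the pipeline picture can be made exact by adding a cost. Entropies limit what passes through non-colliders, and the rarity of the stratum pays for what passes through colliders. For two sets of nodes and integer data, the trade-off is a minimum-cost flow. For many ancestors of $C$ with unrestricted values, the asymptotic price per common bit is $\tau-1$.

### 6.2 Future Work

1. Theorem B has no entropy budgets and requires the terminals to be ancestors of $C$. We have not removed either restriction.
2. Theorem A(i) holds for all real values, but we prove attainment only for integers, with one spare value per node. It does not give the exact optimum when, for example, every node must be binary.
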